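\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[textwidth=14cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Short Convergence Proof for Alternating Projections Based on Tangent Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Song and Ng for tangent space-based alternating projections on two nontangential manifolds. Each step of the method is the sum of two normal vectors. This fact and one identity between three fixed linear projectors give both the linear rate and the closeness of the limit to the best approximation. The proof uses no uniqueness, continuity or differentiability of the nearest point maps. It therefore works for $C^1$ manifolds, whereas the original theorem assumes $C^2$.
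\end{abstract}

\noindent
AMS subject classifications. 41A65, 65K10.

\section{Introduction}

Let $\M_1$ and $\M_2$ be manifolds in a Euclidean space $\mathcal K$ whose intersection $\M=\M_1\cap\M_2$ is also a manifold. Write $\pi_1(A)$, $\pi_2(A)$ and $\pi(A)$ for points of $\M_1$, $\M_2$ and $\M$ nearest to $A$. The problem is to approximate $\pi(A)$ while working with only one of $\M_1,\M_2$ at a time. A typical instance is the approximation of a matrix by one that has a given rank and satisfies a further constraint.

The alternating projection (AP) method applies $\pi_1$ and $\pi_2$ in turn. For subspaces it converges to $\pi(A)$, by a theorem of von Neumann \cite{vN}. Lewis and Malick \cite{LM} obtained local linear convergence for transversal manifolds. Andersson and Carlsson \cite{AC} weakened transversality to nontangentiality, and showed that the distance from the limit to $\pi(A)$ is small compared with $\|A-\pi(A)\|$. Song and Ng \cite{SN} introduced the cheaper tangent space-based alternating projection (TAP) method, in which each point is first projected onto a tangent space at an earlier iterate. Their main result \cite[Theorem 3.9]{SN} extends the conclusions of \cite{AC} to this method. Its proof compares TAP with AP, using seven results quoted from \cite{AC} and three further lemmas. Song, Ng and Jiang \cite{SNJ} follow the same route for nonnegative low rank matrices.

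Inexact projections have also been studied in other settings. Lewis, Luke and Malick \cite{LLM} and Kruger and Thao \cite{KT} allow steps that are only approximately normal. Drusvyatskiy and Lewis \cite{DL} give a short proof of linear convergence when one projection is exact and the other is linearized at the preceding iterate. They assume an angle condition on consecutive projections, and do not compare the limit with $\pi(A)$. Chen, He and Huang \cite{CHH} and Zheng and Chen \cite{ZC} show that the limits of many AP-type iterations depend smoothly on the starting point. They work with manifolds of class at least $C^{2,1}$ and $C^{2,\alpha}$, respectively.

The aim of this paper is to prove the full theorem of Song and Ng directly. The only result from differential geometry that we use is that a manifold is locally a graph over its tangent space. Several ideas come from the works above. Contracting the distance to $\M$ and summing a geometric series is the scheme of \cite{LM,AC}. The drift along $\M$ is estimated separately in \cite{AC,SN,CHH}. Describing a step by approximate normality follows \cite{LLM,KT}, and measuring its error against the preceding step follows \cite{DL}. The simplification lies in Lemma \ref{step}, which treats a TAP step as it stands, with all tangent spaces replaced by those at one fixed point. The step is never compared with an exact projection.

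Section \ref{method} describes the method and proves two elementary geometric facts. Section \ref{conv} contains the convergence proof, and Section \ref{concl} compares it with the original one.

\section{The Projection Method}\label{method}

\subsection{Preliminaries}

Manifolds are embedded, without boundary, and of class $C^1$. The open ball with center $A$ and radius $r$ is denoted by $\B(A,r)$, and the linear tangent space of a manifold $\N$ at $X$ by $T_\N(X)$. A vector is \emph{normal} to $\N$ at $X$ if it is orthogonal to $T_\N(X)$.

Let $A_0\in\N$. By the inverse function theorem, $\N$ coincides near $A_0$ with a graph
\begin{equation}\label{graph}
\{A_0+u+g(u)\},\qquad g(0)=0,\quad dg(0)=0,
\end{equation}
where $g$ is a $C^1$ map from a neighborhood of $0$ in $T_\N(A_0)$ to $T_\N(A_0)^\perp$. In particular, $\N$ meets small closed balls around $A_0$ in compact sets, so every point $Y$ near $A_0$ has a nearest point $D$ in $\N$. The first order condition for a minimum says that $Y-D$ is normal to $\N$ at $D$. If there are several nearest points, $\pi_1$, $\pi_2$ and $\pi$ may select any of them.

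The following standard fact says that chords are almost tangent at $A_0$, and normal vectors are almost normal at $A_0$; compare \cite[Propositions 2.2 and 2.4]{AC}.

\begin{proposition}\label{flat}
Let $Q$ be the orthogonal projector onto $T_\N(A_0)$, and let $\delta>0$. For all sufficiently small $r>0$, every point of $\B(A_0,r)$ has a nearest point in $\N$, and for $X,X'\in\N\cap\B(A_0,r)$ we have
\begin{align}
\|(I-Q)(X-X')\|&\le\delta\|X-X'\|,\label{chord}\\
\|Qw\|&\le\delta\|w\|\quad\text{if $w$ is normal to $\N$ at $X$}.\label{normal}
\end{align}
\end{proposition}

\begin{proof}
Take $r$ so small that nearest points exist and \eqref{graph} describes $\N$ in $\B(A_0,r)$, and that $\|dg(u)\|\le\delta$ for $\|u\|<r$. Put $u=Q(X-A_0)$ and $u'=Q(X'-A_0)$. The left side of \eqref{chord} is $\|g(u)-g(u')\|\le\delta\|u-u'\|\le\delta\|X-X'\|$. For \eqref{normal}, put $h=Qw$. The vector $h+dg(u)h$ is tangent at $X$, so
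\[
\|h\|^2=\langle w,h\rangle=-\langle w,dg(u)h\rangle\le\delta\|w\|\,\|h\|.\qedhere
\]
\end{proof}

\subsection{The Angle between the Manifolds}

Fix $A_0\in\M$. Let $T_1,T_2,T$ be the tangent spaces of $\M_1,\M_2,\M$ at $A_0$, and let $P_1,P_2,P$ be the orthogonal projectors onto them. Since $T\subseteq T_j$, we have $PP_j=P_jP=P$. As in \cite{AC,SN}, the cosine of the angle at $A_0$ is
\[
\sigma=\sigma(A_0)=\lim_{r\to0}\ \sup_{B_1\in F_1^r,\ B_2\in F_2^r}
\frac{\langle B_1-A_0,B_2-A_0\rangle}{\|B_1-A_0\|\,\|B_2-A_0\|},
\]
where $F_j^r=\{B\in\M_j: 0<\|B-A_0\|\le r,\ B-A_0\perp T\}$. We read an empty supremum as $0$. The point $A_0$ is \emph{nontangential} if $\sigma<1$. It is noted in \cite{AC} that $\sigma=\|P_1P_2-P\|$. We prove the half that we need.

\begin{proposition}\label{angle}
If $\{i,j\}=\{1,2\}$, then $\|P_jP_i-P\|\le\sigma$.
\end{proposition}

\begin{proof}
If $T_1$ or $T_2$ equals $T$, the corresponding set $F_1^r$ or $F_2^r$ is empty for small $r$ by \eqref{graph}, and both sides vanish. Otherwise, note that $P_jP_i-P=(P_j-P)(P_i-P)$, and that $P_m-P$ projects onto $T_m\cap T^\perp$ for $m=1,2$. So it suffices to show that $\langle u_1,u_2\rangle\le\sigma$ for unit vectors $u_m\in T_m\cap T^\perp$. Let $g_m$ be the map in \eqref{graph} for $\M_m$. Its values lie in $T_m^\perp\subseteq T^\perp$, so $B_m=A_0+tu_m+g_m(tu_m)$ belongs to $F_m^r$ for small $t>0$. Since $(B_m-A_0)/t\to u_m$ as $t\to0$, the claim follows.
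\end{proof}

\subsection{Projections through Tangent Spaces}

For $C\in\M_j$, let $\Pi_{j,C}$ be the orthogonal projection onto the affine tangent space $C+T_{\M_j}(C)$. Starting from $A$, the TAP method generates
\begin{equation}\label{tap}
X_0=\pi_1(A),\qquad X_1=\pi_2(X_0),\qquad
X_{k+1}=\pi_j\bigl(\Pi_{j,X_{k-1}}(X_k)\bigr)\quad(k\ge1),
\end{equation}
where $j=1$ for odd $k$ and $j=2$ for even $k$.

In \cite{SN} the map $\Pi_{j,C}$ is written $P_{T_{\M_j}(C)}$. The tangent space has to be taken through $C$ there as well, since \cite[Lemma 3.4]{SN} forces this map to fix $C$. For the fixed rank manifold, the affine and linear tangent spaces coincide.

\section{The Convergence Analysis}\label{conv}

We first estimate one step, which may be either an AP step or a TAP step.

\begin{lemma}\label{step}
Let $0<\delta<1$, and choose $s>0$ so that Proposition \ref{flat} holds with $r=5s$ for $\M_1$, $\M_2$ and $\M$. Let $\{i,j\}=\{1,2\}$, and let $B\in\M_i$ and $C\in\M_j$ lie in $\B(A_0,s)$. If $Y=B$ or $Y=\Pi_{j,C}(B)$, then $D=\pi_j(Y)$ exists and satisfies
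\begin{align}
\|P_j(D-B)\|&\le2\delta\|B-C\|,\label{drift}\\
(1-\delta)\|D-\pi(B)\|&\le(\sigma+2\delta)\|B-\pi(B)\|+2\delta\|B-C\|.\label{contract}
\end{align}
\end{lemma}

\begin{proof}
In both cases $\|B-Y\|^2+\|Y-C\|^2=\|B-C\|^2<(2s)^2$. Hence $Y\in\B(A_0,3s)$, so $D$ exists, and $\|Y-D\|\le\|Y-C\|$ because $C\in\M_j$. Thus $D\in\B(A_0,5s)$. Also $\pi(B)\in\B(A_0,2s)$, because $A_0\in\M$.

The vector $B-Y$ is normal to $\M_j$ at $C$, and $Y-D$ is normal to $\M_j$ at $D$. Each has length at most $\|B-C\|$. Applying \eqref{normal} to both gives \eqref{drift}.

Now put $u=B-\pi(B)$ and $v=D-\pi(B)$. Then
\begin{equation}\label{identity}
P_jv=P_j(D-B)+P_j(I-P_i)u+(P_jP_i-P)u+Pu.
\end{equation}
Since $v$ is a chord of $\M_j$, the left side has norm at least $(1-\delta)\|v\|$ by \eqref{chord}. Since $u$ is a chord of $\M_i$ and is normal to $\M$ at $\pi(B)$, the second and fourth terms on the right each have norm at most $\delta\|u\|$, by \eqref{chord} and \eqref{normal}. The first term is bounded by \eqref{drift}, and the third has norm at most $\sigma\|u\|$ by Proposition \ref{angle}. This proves \eqref{contract}.
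\end{proof}

The main result is \cite[Theorem 3.9]{SN}, with $C^1$ in place of $C^2$ and an explicit constant in (iii).

\begin{theorem}\label{main}
Let $\M_1$, $\M_2$ and $\M=\M_1\cap\M_2$ be $C^1$ manifolds, and let $A_0\in\M$ be nontangential. Given $\epsilon>0$ and $\sigma(A_0)<c<1$, there is $\xi>0$ such that for every $A\in\B(A_0,\xi)$ the sequence \eqref{tap} is defined, and
\begin{enumerate}[(i)]
\item $X_k$ converges to a point $X_\infty\in\M_1\cap\M_2$;
\item $\|X_\infty-\pi(A)\|\le\epsilon\,\|A-\pi(A)\|$;
\item $\|X_\infty-X_k\|\le\dfrac{4}{1-c}\,c^k\,\|A-\pi(A)\|$ for all $k\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $L=4/(c(1-c))$, and choose $\delta\in(0,1)$ so small that
\begin{equation}\label{delta}
\sigma+2\delta+4\delta/c\le(1-\delta)c,\qquad 2\delta(1+L)\le(1-\delta)\epsilon.
\end{equation}
Take $s$ as in Lemma \ref{step} and set $\xi=s/(L+2)$. For $A\in\B(A_0,\xi)$, put $X_{-1}=\pi(A)$ and $l=\|A-\pi(A)\|<\xi$. Since $\|\pi(A)-A_0\|<2\xi$, the closed ball $S$ with center $\pi(A)$ and radius $Ll$ lies in $\B(A_0,s)$. We show by induction that
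\begin{equation}\label{induction}
\dist(X_k,\M)\le2lc^k,\qquad \|X_k-X_{k-1}\|\le4lc^{k-1}\qquad(k\ge0).
\end{equation}

Since $\pi(A)\in\M_1$, we have $\|X_0-A\|\le l$. Hence $\|X_0-X_{-1}\|\le2l$, which gives both bounds for $k=0$. Suppose they hold up to $k$. As $\sum_{m\ge0}4lc^{m-1}=Ll$, the points $X_{-1},\dots,X_k$ lie in $S$. So Lemma \ref{step} applies with $C=X_{k-1}$, $B=X_k$ and $D=X_{k+1}$; for $k=0$ we use $Y=B$ and $X_{-1}\in\M_2$. By \eqref{contract} and \eqref{delta},
\[
\|X_{k+1}-\pi(X_k)\|\le\frac{\sigma+2\delta+4\delta/c}{1-\delta}\,2lc^k\le2lc^{k+1}.
\]
Therefore $\dist(X_{k+1},\M)\le2lc^{k+1}$ and $\|X_{k+1}-X_k\|\le2lc^{k+1}+2lc^k\le4lc^k$. This proves \eqref{induction}.

Summing the second bound in \eqref{induction} shows that $X_k$ converges to some $X_\infty\in S$, and gives (iii). By the first bound, $\dist(X_\infty,\M)=0$. This distance is attained by the choice of $s$, so (i) holds.

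For (ii), recall that $P=PP_j$, so $\|Pw\|\le\|P_jw\|$ for all $w$. The vectors $X_0-A$ and $A-\pi(A)$ have length at most $l$, and are normal to $\M_1$ at $X_0$ and to $\M$ at $\pi(A)$, respectively. Hence $\|P(X_0-X_{-1})\|\le2\delta l$ by \eqref{normal}. Applying \eqref{chord} to the chord $X_\infty-\pi(A)$ of $\M$, and \eqref{drift} to each step, we obtain
\begin{align*}
(1-\delta)\|X_\infty-\pi(A)\|
&\le\|P(X_0-X_{-1})\|+\sum_{k\ge0}\|P(X_{k+1}-X_k)\|\\
&\le2\delta l+2\delta\sum_{k\ge0}\|X_k-X_{k-1}\|\le2\delta(1+L)\,l.
\end{align*}
By \eqref{delta}, this gives (ii).
\end{proof}

\section{Conclusion}\label{concl}

The convergence of the TAP method follows from the two estimates of Lemma \ref{step}. The linear estimate \eqref{drift} telescopes, and replaces the bounds on the motion of $\pi(X_k)$ in \cite[Lemmas 3.5 and 3.6]{SN}. The identity \eqref{identity} replaces the comparison and contraction results \cite[Lemmas 3.3, 3.4, 3.7 and 3.8]{SN}. Because the projectors are fixed at $A_0$, neither the regularity of $\pi,\pi_1,\pi_2$ nor the continuity of the angle is needed.

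Lemma \ref{step} also requires no relation between $B$ and $C$. By contrast, \cite[Lemma 3.8]{SN} assumes that $B$ is the exact projection of $C$, which \eqref{tap} guarantees only at the first tangent space step.

Finally, the proof allows either choice of $Y$ at every step. Theorem \ref{main} therefore holds, with the same $\xi$, for any mixture of AP and TAP steps. Taking only AP steps recovers the convergence theorem of Andersson and Carlsson \cite{AC}.

\end{document}
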